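# The price of projection for constant momentum in Adam-type algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

On constrained problems, Adam-type algorithms project the iterate and leave the momentum untouched. With decaying step sizes, this is known to be harmless for regret. We ask whether it is harmless for stability with a constant step size. On unconstrained quadratics, the stable range of the normalized step size is $q<2(1+\beta_1)$. We prove that projected AMSGrad keeps this range on every compact convex set if and only if $\beta_1\le(\sqrt5-1)/2$. For larger $\beta_1$ the projection creates cycles, and the threshold is $2+\Theta((1-\beta_1)^{2/5})$. Thus, as $\beta_1\to1$, the projection removes exactly half of the stable range. On the remaining half, acceleration is still possible.

## 1 Introduction

Adam (Kingma & Ba, 2015) and AMSGrad (Reddi et al., 2018) move along an exponential moving average $m_t$ of the gradients, with parameter $\beta_1$. Without constraints, $m_t$ is a rescaled copy of the last displacement. A projection destroys this identity. Alacaoglu et al. (2020, Section 3.1) singled this out as the difficulty in analyzing a constant $\beta_1$. They found a way around it and obtained optimal regret with decaying step sizes.

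Their result suggests that the projection obstructs only the proofs. Decaying steps, however, eventually become too small for stability to matter. With a constant step $\alpha$, a fixed preconditioner and no constraints, the method is stable on a quadratic of preconditioned curvature $L$ exactly when
$$q:=\alpha(1-\beta_1)L<2(1+\beta_1).$$
For $\beta_1=0.9$, this is the familiar edge of stability $\alpha L<38$ (Cohen et al., 2022).

Does this range survive the projection? For gradient descent it does, because projections are nonexpansive. With momentum, the answer depends on $\beta_1$.

**Our contributions.** We consider strongly convex quadratics over arbitrary compact convex sets.

- The whole range survives if and only if $\beta_1\le(\sqrt5-1)/2$. Above this value, the method can cycle on a triangle in the plane with a step size that is stable without constraints (Theorem 1).
- For larger $\beta_1$, the threshold is $2+\Theta((1-\beta_1)^{2/5})$ (Theorem 2).
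- For every $q<2$, suitable momentum gives a global accelerated rate (Theorem 3).
- Restoring the identity between momentum and displacement restores the whole range (Proposition 1). The loss therefore has exactly the cause identified by Alacaoglu et al.

### 1.1 Problem setup

**Assumption 1.**

▷ $\mathcal X\subset\mathbb R^d$ is nonempty, compact and convex.

▷ $f$ is quadratic with Hessian $A\succ0$, and $x_\star$ is its minimizer over $\mathcal X$.

Write $\beta=\beta_1\in[0,1)$ and $\delta=1-\beta$. Let $\alpha,\varepsilon>0$ and $\beta_2\in[0,1)$. AMSGrad starts from $x_1\in\mathcal X$, $m_0=v_0=0$, $\hat v_0=\varepsilon\mathbf 1$, and iterates
$$
\begin{aligned}
m_t&=\beta m_{t-1}+\delta\nabla f(x_t),& v_t&=\beta_2v_{t-1}+(1-\beta_2)\nabla f(x_t)^2,\\
\hat v_t&=\max(\hat v_{t-1},v_t),& x_{t+1}&=\Pi^{W_t}_{\mathcal X}(x_t-\alpha W_t^{-1}m_t).
\end{aligned}
$$
Here $W_t=\operatorname{diag}(\hat v_t^{1/2})$, and $\Pi^{W_t}_{\mathcal X}$ is the projection in the norm $\langle x,W_tx\rangle^{1/2}$. If $\varepsilon\ge\max_{\mathcal X}\|\nabla f\|_\infty^2$, the update is plain projected momentum:
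$$x_{t+1}=\Pi_{\mathcal X}(x_t-\eta m_t),\qquad\eta=\alpha/\sqrt\varepsilon.\tag{1}$$

The matrices $W_t$ are nondecreasing and bounded, so they have a limit $W$. Let $\mu\le L$ be the extreme eigenvalues of $W^{-1/2}AW^{-1/2}$. The *normalized step* of the run is $q=\alpha\delta L$. Using any $W_t$ in place of $W$ gives an upper bound on $q$. We study
$$q_\star(\beta)=\inf\{q:\ \text{some run with normalized step }q\text{ does not converge to }x_\star\},$$
where $d,f,\mathcal X,x_1,\alpha,\beta_2,\varepsilon$ are arbitrary.

### 1.2 Preliminaries

For the convergence proofs, we change variables by $x\mapsto W^{1/2}x$ and keep the same letters. The projection step is then equivalent to
$$n_t:=(I-E_t)(x_{t-1}-x_t)-\alpha m_{t-1}\in N_{\mathcal X}(x_t),\tag{2}$$
where $N_{\mathcal X}$ is the normal cone and $E_t=I-W_{t-1}W^{-1}\to0$. Put
$$y_t=x_t-x_\star,\qquad p_t=\alpha(m_t-\nabla f(x_\star)),\qquad s_t=(y_t,p_t).$$
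Then $p_t=\beta p_{t-1}+By_t$, where $B=\alpha\delta\nabla^2f$ has spectrum in $[\alpha\delta\mu,q]$.

Along an eigenvector of $B$ with eigenvalue $a$, and with $E_t=0$, the map from iterates to $-n_t$ has transfer function
$$Z_a(z)=1-z^{-1}+\frac a{z-\beta}.$$
For $z=e^{i\omega}$, let $\Delta=|z-\beta|^2=\delta^2+2\beta(1-\cos\omega)$. Direct calculation gives $e^{i\omega/2}Z_a(z)=Q_a-iP_a$, where
$$Q_a(\omega)=\frac{a\delta\cos(\omega/2)}{\Delta},\qquad P_a(\omega)=\frac{a(1+\beta)-2\Delta}{\Delta}\sin(\omega/2).\tag{3}$$
Finally, let $\beta_\star=(\sqrt5-1)/2$.

## 2 Related work

### 2.1 Unconstrained world

The stable range and the accelerated rate on quadratics go back to Polyak (1964). For smooth convex functions, Ghadimi et al. (2015) prove convergence for $q<2(1-\beta)$.

On nonquadratic functions the heavy-ball method can cycle (Lessard et al., 2016). Goujaud et al. (2023) rule out its acceleration using cycles on roots of unity, and Fotopoulos et al. (2026) do so in dimension one. Pasechnyuk-Vilensky & Takáč (2026) study the same method through multipliers and periodic obstructions. In these works the nonlinearity is the gradient. In ours the gradient is affine, and the cycles are created by the projection.

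### 2.2 Constrained world

The regret bounds of Reddi et al. (2018) and Alacaoglu et al. (2020) concern our update, but with vanishing steps. Inertial proximal methods such as iPiano (Ochs et al., 2014) allow constant steps with $q<2(1-\beta)$. They use the actual displacement as momentum, which gives different dynamics (Section 4.2).

Closest to our question, Li et al. (2025) observe that projecting only the decision variable of a first-order method may fail to preserve its rate bound. They modify the algorithm by projecting the whole state in a Lyapunov norm. We determine what is lost when the algorithm is left unchanged.

Our general tools come from absolute stability theory. Lemma 1 is a multiplier argument in the sense of Zames & Falb (1968). Exponentially weighted versions appear in Boczar et al. (2015) and Zhang et al. (2019). Lemma 2 follows the idea of the periodic counterexamples of Seiler & Carrasco (2021) and Kharitenko & Scherer (2022). We prove both lemmas in the form needed here, with a varying metric and with $m_0=0$. Our contribution is the construction of matching multipliers and cycles. To our knowledge, the resulting thresholds are new.

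## 3 Main results

### 3.1 Dissection of the projection step

The content of (2) is that $\langle n_t,x_t-x\rangle\ge0$ for every $x\in\mathcal X$. A regret analysis uses two test points $x$: the comparator and the previous iterate. Every other iterate is also feasible, including future ones. We can therefore take
$$x=x_\star+\sum_{k\in\mathbb Z}c_k(x_{t+k}-x_\star),\qquad c_k\ge0,\quad\sum_kc_k\le1.$$
We call $M(z)=1-\sum_kc_kz^k$ a *multiplier*, and write $e^{i\omega/2}M(e^{i\omega})=\chi(\omega)+i\varphi(\omega)$. Summing the inequalities over $t$ bounds from above a quadratic form in the iterates, whose symbol is
$$H_a(\omega)=\operatorname{Re}\big[Z_a(e^{i\omega})\overline{M(e^{i\omega})}\big]=Q_a\chi-P_a\varphi.\tag{4}$$
We want this symbol to be positive.

For example, $M=1-(z^{-1}+\beta z)/(1+\beta)$ gives
$$H_a=\tfrac{2}{1+\beta}(1-\cos\omega)(1-\beta\cos\omega-a/2).$$
This yields the usual range $q<2(1-\beta)$, which vanishes as $\beta\to1$. We will use more distant iterates.

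### 3.2 Two key lemmas

**Lemma 1.** *Let $0<\bar q\le4$. Suppose a multiplier satisfies $H_0\ge0$, $H_{\bar q}\ge0$ and $H_0+H_{\bar q}>0$ on $(0,\pi]$. Then every run with $q<\bar q$ converges linearly to $x_\star$.*

**Lemma 2.** *Let $\bar q>0$ and $n\ge2$. Take finitely many frequencies $\omega_j\in(0,\pi]\cap\frac{2\pi}n\mathbb Z$, curvatures $a_j\in[0,\bar q]$ and weights $w_j>0$. Set*
$$\Psi(h)=\sum_jw_j\big[P_{a_j}(\omega_j)\sin(h\omega_j)-Q_{a_j}(\omega_j)\cos(h\omega_j)\big].$$
*Suppose $\Psi(\frac12)>\Psi(k+\frac12)$ for $k=1,\dots,n-1$. Then, for any prescribed $\alpha,\beta_2,\varepsilon$, there is a run on a polytope with $q\le\bar q$ whose iterates eventually cycle through $n$ distinct points.*

The runs in Lemma 2 start from $m_0=0$ and have the form (1). They suffer linear regret against a fixed loss.

### 3.3 Moderate momentum

**Theorem 1.** *If $\beta\le\beta_\star$, then $q_\star(\beta)=2(1+\beta)$. If $\beta>\beta_\star$, then*
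$$q_\star(\beta)\le1+\beta+\frac1\beta<2(1+\beta).$$
*The first inequality is an equality when $2\beta^3+3\beta^2\le2$.*

For $\beta=0.9$, the limit $38$ on $\alpha L$ thus drops below $30.2$. Polyak's optimal tuning has $q=(1+\sqrt\beta)^2$, which exceeds $1+\beta+1/\beta$ as soon as $L/\mu\ge76$.

*Proof sketch.* Test against $\frac12(x_{t+1}+x_{t-2})$. At $a=2(1+\beta)$, this gives $\Delta H_a=2(1-\beta-\beta^2)\sin^2\omega$, which explains the golden ratio. Conversely, if $q>1+\beta+1/\beta$ and $f$ is a multiple of $\|x\|^2$, then (1) has an orbit around the vertices of an equilateral triangle. ∎

### 3.4 Large momentum

**Theorem 2.** *There is an absolute constant $C$ such that, for all $\beta\in(\beta_\star,1)$,*
$$2+\tfrac12(1-\beta)^{2/5}\ \le\ q_\star(\beta)\ \le\ 2+C(1-\beta)^{2/5}.$$
*Below the lower bound, convergence is linear.*

Together, the two theorems show that $\alpha(1-\beta)L<2$ guarantees convergence for every $\beta$ and every $\mathcal X$. The constant $2$ cannot be increased, even if we restrict attention to $\beta$ near $1$.

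*Proof sketch.* At $\beta=1$ we have $Q_a=0$, while $P_0$ and $P_2$ have opposite signs on $(0,\pi/2)$. A multiplier for $\bar q=2$ must therefore have $\varphi=0$ on this whole interval. We construct one for which $\varphi(\pi/2+\theta)$ has order $\theta^{3/2}$. At $\bar q=2+\theta$, the negative part of (4) then has order $\theta^{5/2}$, and the positive part has order $1-\beta$.

For the converse, we construct an odd function with frequencies at most $\pi/2+O(\theta)$. Its value at $\frac12$ exceeds its values at all other half-integers by a multiple of $\theta^{3/2}$. We realize it as $\Psi$ with error $O((1-\beta)/\theta)$. Both arguments balance at $\theta^{5/2}\asymp1-\beta$. ∎

**Remark 1.** The cycles for Theorem 2 have dimension $O((1-\beta)^{-4/5})$. We do not determine the threshold in a fixed dimension, or the exact value of $q_\star$ beyond the range of Theorem 1.

## 4 Extensions

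### 4.1 Acceleration

A quantitative version of our argument gives a rate on the surviving range.

**Theorem 3.** *For every $\bar q\in(0,2)$ there are $\delta_0,c,C>0$ with the following property. Suppose $\delta\le\delta_0$ and $q\le\bar q$, and put $\lambda=\min\{\delta,\alpha\mu\}$. If $\tau\ge1$ and $\|E_t\|\le c\lambda$ for all $t>\tau$, then*
$$\|s_t\|\le C\lambda^{-3}(1-c\lambda)^{t-\tau}\|s_\tau\|\qquad(t\ge\tau).$$

Such a $\tau$ always exists, and for (1) we can take $\tau=1$. The choice $q=1$, $\delta=\min\{\delta_0,\sqrt{\mu/L}\}$ gives $\lambda=\delta$. Hence (1) reduces $\|s_t\|$ by a factor $R\ge2$ within $O(\sqrt{L/\mu}\,\log(RL/\mu))$ steps, uniformly over $\mathcal X$.

### 4.2 Restoring the displacement identity

Suppose that after each step of (1) we overwrite $m_t$ by $(x_t-x_{t+1})/\eta$. This gives the classical projected heavy-ball method
$$x_{t+1}=\Pi_{\mathcal X}\big(x_t-\eta\delta\nabla f(x_t)+\beta(x_t-x_{t-1})\big),\qquad x_0=x_1.\tag{5}$$
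Without constraints, (1) and (5) are the same algorithm.

**Proposition 1.** *Under Assumption 1, iteration (5) converges to $x_\star$ whenever $\beta\in[0,1)$ and $\eta\delta\|A\|<2(1+\beta)$.*

The proof is an elementary energy argument, included for contrast with Theorem 1. See Orvieto (2023) for a related Lyapunov analysis without constraints.

## A Proofs

### A.1 Proofs for the key lemmas

We first prove a quantitative version of Lemma 1.

**Lemma 3.** *Let $q\le4$, $\sigma\in(0,1]$ and $\rho\in[\frac12,1)$ with $\rho>\beta$. Let $M$ be a finitely supported multiplier such that*
$$\sum_kc_k\rho^{-|k|}\le1,\qquad\operatorname{Re}\big[Z_a(rz)\overline{M(z)}\big]\ge2\sigma$$
*for $|z|=1$, $r\in[\rho,1]$ and all eigenvalues $a$ of $B$. If $\|E_t\|\le\sigma/12$ for $t>\tau$, then*
$$\|s_t\|\le K\rho^{t-\tau}\|s_\tau\|\quad(t\ge\tau),\qquad K=\frac{75}{\sigma(\rho-\beta)^2}.$$

*Proof.* By continuity, there is $r_1\in(1,1/\rho]$ such that the real part is at least $\sigma$ for all $r\in[\rho,r_1]$. For these $r$ we also have $\sum_kc_kr^{\pm k}\le1$.

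Call $r$ *good* if $\sum_tr^{-2t}\|s_t\|^2<\infty$. Since $s_t$ is bounded, $r_1$ is good. We claim that every good $r\in[\rho,r_1]$ satisfies
$$\sum_{t\ge t_0}r^{-2(t-t_0)}\|s_t\|^2\le K^2\|s_{t_0}\|^2\qquad\text{for all }t_0\ge\tau.\tag{6}$$

Shift time so that $t_0=0$. Set $u_t=y_t$ for $t\ge1$ and $u_t=0$ for $t\le0$. For $t\ge1$, (2) gives
$$\bar n_t:=n_t+\alpha\nabla f(x_\star)=-(Zu)_t+E_t(u_t-u_{t-1})+b_t,$$
where
$$(Zu)_t=u_t-u_{t-1}+B\sum_{l\ge1}\beta^{l-1}u_{t-l},\qquad b_t=\mathbf 1_{\{t=1\}}(I-E_1)y_0-\beta^{t-1}p_0.$$
A tilde denotes multiplication by $r^{-t}$, and norms of sequences are $\ell^2$ norms. Define
$$S=\sum_{t\ge1}\Big\langle r^{-t}\bar n_t,\ \tilde u_t-\sum_kc_k\tilde u_{t+k}\Big\rangle.$$

• *Lower bound for $S$.* Let $\ell_t=\alpha\langle\nabla f(x_\star),u_t\rangle$. Optimality of $x_\star$ and (2) give $0\le\ell_t\le\langle\bar n_t,u_t\rangle$ for $t\ge1$. Hence $\sum r^{-2t}\ell_t<\infty$.

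Test (2) against $x_\star+\sum_kc_kr^{-k}u_{t+k}\in\mathcal X$, multiply by $r^{-2t}$, and sum. We obtain
$$S\ge\sum_{t\ge1}r^{-2t}\Big(\ell_t-\sum_kc_kr^{-k}\ell_{t+k}\Big)\ge\Big(1-\sum_kc_kr^k\Big)\sum_{t\ge1}r^{-2t}\ell_t\ge0.$$

• *Upper bound for $S$.* The sequence $Zu$ vanishes for $t\le0$, so its contribution can be summed over $\mathbb Z$. Parseval's identity in an eigenbasis of $B$ bounds this contribution by $-\sigma\|\tilde u\|^2$. Since $|M|\le2$ and $1+1/r\le3$,
$$S\le-\sigma\|\tilde u\|^2+2\|\tilde u\|\big(\tfrac\sigma4\|\tilde u\|+\|\tilde b\|\big).$$
The two bounds give $\|\tilde u\|\le4\|\tilde b\|/\sigma$. Summing geometric series also gives
$$\|\tilde b\|\le\frac{2\|s_0\|}{\rho-\beta},\qquad\|(\tilde p_t)_{t\ge0}\|\le\frac{2(\|p_0\|+4\|\tilde u\|)}{\rho-\beta}.$$
These estimates prove (6).

• *Improving $r$.* We use Datko's classical argument. By (6), the tails $T_t=\sum_{l\ge t}r^{-2l}\|s_l\|^2$ satisfy $T_{t+1}\le(1-K^{-2})T_t$ for $t\ge\tau$. Hence every $r'>r\sqrt{1-K^{-2}}$ is good. As $K$ does not depend on $r$, finitely many repetitions show that $\rho$ is good. Now apply (6) with $r=\rho$. ∎

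*Proof of Lemma 1.* The function $H_a(\omega)$ is affine in $a$ and even in $\omega$. Each eigenvalue $a$ of $B$ lies in $(0,\bar q)$, so $H_a>0$ on $(0,\pi]$ and $H_a(0)\ge0$.

Since $Z_a(1)=a/\delta>0$, the real part of $Z_a$ is positive near $\omega=0$. Replace $M$ by $(1-\theta)M+\theta$ with small $\theta>0$. Then $H_a>0$ on all of $[0,\pi]$ for every eigenvalue $a$, and $\sum c_k<1$. Both properties survive a sufficiently long truncation of $(c_k)$. By continuity, Lemma 3 applies for some $\sigma>0$ and some $\rho$ close to $1$. A suitable $\tau$ exists because $E_t\to0$. ∎

*Proof of Lemma 2.* We construct a run of (1). Given a sequence in $\mathcal X$, compute $m_t$ along it from $m_0=0$. The sequence is a run exactly when $x_{t-1}-x_t-\eta m_{t-1}\in N_{\mathcal X}(x_t)$ for all $t\ge2$. We call these vectors its *residuals*.

• *The cycle.* Take one plane $\mathbb C\cong\mathbb R^2$ for each $j$. Let $u_t=(\sqrt{w_j}e^{i\omega_jt})_j$, and choose the objective so that $\eta\delta\nabla f(u)=\operatorname{diag}(a_j)u$.

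With the periodic solution of the momentum recursion, the residual in plane $j$ is $-Z_{a_j}(e^{i\omega_j})\sqrt{w_j}e^{i\omega_jt}$. By (3), the inner product of the full residual with $u_{t+k}$ is $\Psi(k+\frac12)$. In particular, $u_1,\dots,u_n$ are distinct.

Starting from $m_0=0$ changes the residual by a vector tending to zero. The actual residuals $n_t$ are therefore bounded, and for some $T\ge2$ and $\sigma>0$,
$$\langle n_t,u_t-u_l\rangle\ge\sigma\qquad\text{whenever }t\ge T\text{ and }u_l\ne u_t.\tag{7}$$

• *The initial steps.* Add one more plane, with a linear objective whose gradient is $-e/\eta$, where $e=(1,0)$. Let $\xi_1=(0,1)$. For $2\le t\le T$, let $\xi_t$ be the unit vector in the direction of $\xi_{t-1}+(1-\beta^{t-1})e$. For $t>T$, let $\xi_t=\xi_T$.

The first coordinates of $\xi_1,\dots,\xi_T$ increase strictly. The residual $n_t'$ in this plane is a positive multiple of $\xi_t$ for $t\le T$, and equals $(1-\beta^{t-1})e$ for $t>T$. Hence, for some $\sigma'>0$,
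$$\langle n'_t,\xi_t-\xi_l\rangle\ge\sigma'\qquad\text{whenever }t\ge2\text{ and }\xi_l\ne\xi_t.\tag{8}$$

Multiply the linear objective by a large $R$ and set $x_t=(u_t,R\xi_t)$. Then
$$\langle(n_t,Rn'_t),x_t-x_l\rangle\ge\sigma\qquad\text{whenever }t\ge2\text{ and }x_l\ne x_t.$$
If $\xi_l\ne\xi_t$, this follows from (8) for large $R$. Otherwise $l,t\ge T$, and it follows from (7). Thus $(x_t)$ is a run on the polytope $\mathcal X=\operatorname{conv}\{x_t:t\ge1\}$.

• *Strong convexity and scaling.* Raise every zero eigenvalue of the Hessian to a small positive value. The residuals change by a uniformly small amount, so the sequence remains a run, and $q\le\bar q$ still holds. Finally, replace $\mathcal X$ by $\theta\mathcal X$ and $f$ by $\theta^2f(\cdot/\theta)$. For small $\theta$, we have $\|\nabla f\|_\infty^2\le\varepsilon$ on the feasible set, so AMSGrad coincides with (1). ∎

### A.2 Proofs for moderate momentum

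*Proof of Theorem 1.*

• *Upper bounds.* Apply Lemma 2 with a single frequency, weight $1$ and curvature $a=\bar q$. For $n=2$ and $\omega=\pi$,
$$\Psi(\tfrac12)=-\Psi(\tfrac32)=\frac a{1+\beta}-2.$$
Hence $q_\star\le2(1+\beta)$.

For $n=3$ and $\omega=2\pi/3$, the values of $\Psi$ at $\frac12,\frac32,\frac52$ are
$$\tfrac12(\sqrt3P_a-Q_a),\qquad Q_a,\qquad-\tfrac12(\sqrt3P_a+Q_a).$$
The first is strictly the largest when $P_a>\sqrt3Q_a$. By (3), this is equivalent to $a\beta>1+\beta+\beta^2$. Thus $q_\star\le1+\beta+1/\beta$ for $\beta>0$. This bound is smaller than $2(1+\beta)$ exactly when $\beta>\beta_\star$.

• *Lower bounds.* For $b\in[0,\frac13]$, take
$$M(z)=1-\tfrac{1+b}2z-\tfrac{1-b}2z^{-2}.$$
Let $v=1+2\cos\omega$. Then
$$\chi=4\sin^2(\omega/2)\cos(\omega/2),\qquad\varphi=(1-bv)\sin(\omega/2),\qquad\Delta=1+\beta+\beta^2-\beta v.$$
By (4),
$$\Delta H_a=\sin^2(\omega/2)\big[a\delta(1+v)-(a(1+\beta)-2\Delta)(1-bv)\big].$$
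In particular, $H_0>0$ on $(0,\pi]$.

For $b=0$ and $a=2(1+\beta)$, the bracket equals $2(1-\beta-\beta^2)(1+v)$. This is nonnegative when $\beta\le\beta_\star$.

For $a=1+\beta+1/\beta$ and $b=2\beta^2/(1-\beta^3)-1$, the bracket equals $2\beta bv^2$. This $b$ lies in $[0,\frac13]$ exactly when $\beta\ge\beta_\star$ and $2\beta^3+3\beta^2\le2$.

Lemma 1 completes both cases. ∎

### A.3 Proofs for large momentum

For $h\in\mathbb Z+\frac12$, let $e_h=\sqrt2\sin(\pi h/2)\in\{-1,1\}$. Both bounds use the even functions
$$J_\nu(h)=\int_{-\pi/2}^{\pi/2}\cos^\nu\theta\,\cos(h\theta)\,d\theta,\qquad\nu\in\{\tfrac12,\tfrac32\}.$$
Clearly $J_\nu(\frac12)>0$. Integrating the derivative of $\cos^{\nu+1}\theta\,\sin((h+1)\theta)$ gives
$$(h+\nu+2)J_\nu(h+2)=-(h-\nu)J_\nu(h).\tag{9}$$

**Lemma 4.** *There are $\kappa>0$ and a multiplier with $c_k=O(|k|^{-5/2})$ such that, on $[0,\pi]$,*
$$\chi(\omega)=\kappa\sin^{3/2}\omega,\qquad\varphi(\omega)=\sqrt2\,\kappa\max\{0,-\cos\omega\}^{3/2}.$$

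*Proof.* The functions $\cos(h\theta)$, $h=\frac12,\frac32,\dots$, form an orthogonal basis of $L^2[0,\pi]$. Put
$$I(h)=\int_0^\pi\sin^{3/2}\theta\,\cos(h\theta)\,d\theta=\cos(\pi h/2)J_{3/2}(h).$$
By (9), $(h+\frac72)I(h+2)=(h-\frac32)I(h)$. Starting from $I(\pm\frac12)>0$, we find $I(h)\le0$ and $I(h)=O(h^{-5/2})$ for half-integers $h\ge\frac32$.

Set $\gamma_h=-I(h)/I(\frac12)\ge0$. The uniformly convergent series
$$\chi(\theta):=\cos(\theta/2)-\sum_{h\ge3/2}\gamma_h\cos(h\theta)$$
equals $\kappa\sin^{3/2}\theta$ on $[0,\pi]$, where $\kappa=\pi/(2I(\frac12))$. Taking $\theta=0$ shows that $\sum\gamma_h=1$.

Define $c_k=\gamma_h$ when $k+\frac12=e_hh$ for some $h\ge\frac32$, and $c_k=0$ otherwise. Explicitly,
$$M(z)=1-\tfrac23z-\tfrac14z^{-3}-\tfrac1{24}z^4-\tfrac1{64}z^{-7}-\cdots.$$
The real part of $e^{i\omega/2}M(e^{i\omega})$ is $\chi(\omega)$. Its imaginary part is
$$\varphi(\omega)=\sin(\omega/2)-\sum_h\gamma_he_h\sin(h\omega)=\frac{\chi(\omega-\pi/2)-\chi(\omega+\pi/2)}{\sqrt2}.$$
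The series shows that $\chi$ is even and $\chi(2\pi-\theta)=-\chi(\theta)$. On $[0,\pi]$ we also have $\chi(\pi-\theta)=\chi(\theta)$. The two terms therefore cancel for $0\le\omega\le\pi/2$, and give $\sqrt2\chi(\omega-\pi/2)$ for $\pi/2\le\omega\le\pi$. ∎

**Lemma 5.** *There are absolute constants $c,C,N_0>0$ with the following property. For every integer $N\ge N_0$ and $n=2N^2$, there is a trigonometric polynomial*
$$F_n(h)=\sum_jb_j\sin(h\omega_j),\qquad\omega_j=\frac{2\pi j}n\in\Big(0,\frac\pi2+\frac6N\Big],$$
*such that, with $\bar\omega=\pi/2+7/N$,*
$$F_n(\tfrac12)-F_n(k+\tfrac12)\ge cN^{-3/2}\qquad(1\le k<n),\tag{10}$$
$$\sum_j|b_j|\Big(\frac1{\omega_j}+\frac1{\bar\omega-\omega_j}\Big)\le CN.\tag{11}$$

*Proof.* By (9) and $e_{h+2}=-e_h$,
$$(h+\tfrac52)\,e_{h+2}J_{1/2}(h+2)=(h-\tfrac12)\,e_hJ_{1/2}(h).$$
Starting from $h=\pm\frac12$, we get $0\le e_hJ_{1/2}(h)=O(h^{-3/2})$ at positive half-integers. Hence the odd function
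$$G(h)=h\big(\tfrac94-h^2\big)\frac{J_{1/2}(h)}{J_{1/2}(1/2)}$$
satisfies $G(\frac12)=1$ and $-C_0h^{3/2}\le e_hG(h)\le0$ at half-integers $h\ge\frac32$, for some $C_0\ge1$. For real $h$, define the odd function
$$F(h)=\Big(\frac{\sin(h/N)}{h/N}\Big)^6\Big(\sqrt2\sin\frac{\pi h}2+\frac{G(h)}{C_0N^{3/2}}\Big).$$

• *Values at half-integers.* For $h\ge\frac32$, the two summands in the last factor have opposite signs, so
$$|F(h)|\le\min\{1,(N/h)^{9/2}\}.\tag{12}$$
Let $\gamma=1/(8C_0N^{3/2})$. At $h=\frac12$ the first factor is $1-O(N^{-2})$. Thus $1+4\gamma\le F(\frac12)\le2$ for large $N$.

• *Periodization.* The first factor of $F$ has Fourier support in $[-6/N,6/N]$. The second has Fourier support in $[-\pi/2,\pi/2]$, because multiplication by a polynomial does not enlarge that support. Moreover, for fixed $N$, $F(h)=O(|h|^{-3})$ on $\mathbb R$. By Poisson summation, $F_n(h)=\sum_{l\in\mathbb Z}F(h+ln)$ has the required form.

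By (12), the sum of $|F(h)|$ over half-integers with $|h|>n/2$ is $O(N^{-5/2})$. For large $N$ it is at most $\gamma$. Therefore $F_n(\frac12)\ge1+3\gamma$, while $F_n\le1+\gamma$ at all other half-integers in $(-n/2,n/2)$. This proves (10).

• *Bound for the coefficients.* Summing over all half-integers, we have $\sum|F(h)|=O(N)$ and $\sum|hF(h)|=O(N^2)$. The functions $\sin(h\omega_j)$ are orthogonal on the $n$ half-integers of one period, with squared norm $n/2$. Since $|F_n|\le3$ at these points,
$$\sum_jb_j^2=O(N/n),\qquad|b_j|=\frac2n\Big|\sum_{h\in\mathbb Z+1/2}F(h)\sin(h\omega_j)\Big|=O(N^2\omega_j/n).$$

There are at most $n/N$ frequencies below $1/N$. By the second estimate, they contribute $O(N)$ to $\sum|b_j|/\omega_j$.

All other denominators in (11) are at least $1/N$ and lie in two progressions of spacing $2\pi/n$. Their inverse squares sum to $O(N^2+nN)=O(nN)$. By Cauchy–Schwarz and the first estimate, these terms also contribute $O(N)$. ∎

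*Proof of Theorem 2.*

• *Lower bound.* Use the multiplier of Lemma 4 and $\bar q=2+\frac12\delta^{2/5}$. On $(0,\pi/2]$, we have $H_0=0$ and $H_{\bar q}=Q_{\bar q}\chi>0$. On $(\pi/2,\pi]$, we have $H_0=2\varphi\sin(\omega/2)>0$. By Lemma 1, it remains to prove $H_{\bar q}\ge0$ on this second interval.

Let $u=-\cos\omega$ and $u_0=\frac\delta2+\frac{(\bar q-2)(1+\beta)}{4\beta}$. Then
$$\frac{\Delta H_{\bar q}}{\kappa\sin(\omega/2)}=\bar q\delta(1-u)^{5/4}(1+u)^{1/4}-4\sqrt2\,\beta(u_0-u)u^{3/2}.$$
This is nonnegative for $u\ge u_0$.

Since $\beta>\beta_\star$, we have $\delta^{3/5}<0.57$ and $(1+\beta)/(4\beta)<0.66$. It follows that $u_0\le\frac23\delta^{2/5}<\frac12$. For $u<u_0$, the first term is therefore at least $2^{-1/4}\delta>0.8\delta$. The subtracted term is at most $\sqrt2u_0^{5/2}<0.6\delta$. Hence $H_{\bar q}\ge0$.

• *Upper bound.* Take $N\ge\max\{N_0,9\}$ in Lemma 5, and define
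$$\bar q=\frac{2\Delta(\bar\omega)}{1+\beta}=\frac{2(1+\beta^2+2\beta\sin(7/N))}{1+\beta}\le2+\frac{14}N.$$
Then $\bar q(1+\beta)-2\Delta(\omega)=4\beta(\cos\omega-\cos\bar\omega)$. Since $\bar\omega\in[\pi/2,3\pi/4]$, this is at least an absolute constant times $\bar\omega-\omega$ for $\omega\in(0,\bar\omega)$. On that interval, (3) gives $P_{\bar q}>0$ and
$$0\le\frac{Q_{\bar q}}{P_{\bar q}}\le C'\delta\Big(\frac1\omega+\frac1{\bar\omega-\omega}\Big)$$
for an absolute constant $C'$. Also, $P_0<0$ and $Q_0=0$.

Discard the indices with $b_j=0$. Choose $a_j=\bar q$ if $b_j>0$, and $a_j=0$ if $b_j<0$. The weights $w_j=b_j/P_{a_j}(\omega_j)$ are then positive. By (11), the function $\Psi$ of Lemma 2 satisfies
$$|\Psi(h)-F_n(h)|\le\sum_{b_j>0}b_j\frac{Q_{\bar q}(\omega_j)}{P_{\bar q}(\omega_j)}\le C_1\delta N$$
for an absolute constant $C_1$. By (10), Lemma 2 applies if $2C_1\delta N<cN^{-3/2}$.

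For small $\delta$, take $N=\lfloor(c/(4C_1\delta))^{2/5}\rfloor$. This gives $q_\star\le2+14/N=2+O(\delta^{2/5})$. For the remaining $\delta$, use $q_\star\le4$ and enlarge the constant. ∎

### A.4 Proofs for the extensions

*Proof of Theorem 3.* All constants depend only on $\bar q$. We decrease $\delta_0$ when needed.

• *Smoothing the multiplier.* Fix $\theta\in(0,\pi/4)$ with $2(1-\sin\theta)>\bar q$. The triangular probability density on $[-\theta,\theta]$ has Fourier transform
$$w(h)=\Big(\frac{\sin(\theta h/2)}{\theta h/2}\Big)^2.$$
At half-integers with $|h|\ge\frac32$, we have $0\le w(h)<w(\frac12)$. Multiply each coefficient $c_k$ of Lemma 4 by $w(k+\frac12)/w(\frac12)$. The coefficients of the resulting multiplier $M_1$ sum to $1-\zeta$ for some $\zeta>0$.

Up to the factor $1/w(\frac12)$, its functions $\chi_1,\varphi_1$ are the convolutions of $\chi,\varphi$ with the triangular density. Recall that $\chi$ is even, $\varphi$ is odd, and $\varphi(2\pi-\omega)=\varphi(\omega)$. Hence:

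- $\chi_1>0$ on $[0,\pi/2]$;
- $\varphi_1\ge0$ on $[0,\pi]$, and $\varphi_1=0$ on $[0,\pi/2-\theta]$;
- $\varphi_1>0$ on $[\pi/2,\pi]$.

For $\omega\in[\pi/2-\theta,\pi]$ and $a\le\bar q$,
$$2\Delta-a(1+\beta)\ge4\beta(1-\sin\theta)-2\bar q.$$
For small $\delta_0$, the right side is bounded below by a positive constant. Apply (4) separately on $[0,\pi/2]$ and $[\pi/2,\pi]$. We obtain $c_1>0$ such that
$$\operatorname{Re}[Z_a\overline{M_1}]\ge c_1a\delta/\Delta\qquad(0\le a\le\bar q).$$

• *Adding a geometric tail.* Let $\vartheta=\min\{c_1/2,\zeta/4\}$ and $M=M_1-\vartheta\delta/(z-\beta)$. This is a multiplier, since $\delta/(z-\beta)=\sum_{l\ge1}\delta\beta^{l-1}z^{-l}$. The added term contributes $\vartheta\delta[(1+\beta)(1-\cos\omega)-a]/\Delta$ to $H_a$. Every eigenvalue $a$ of $B$ is at least $\delta\lambda$, and $\delta\ge\lambda$. Therefore
$$H_a\ge\frac{\vartheta\delta(a+1-\cos\omega)}\Delta\ge\frac{\vartheta\lambda}4\Big(1+\frac a\Delta\Big).\tag{13}$$

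• *Truncation and weights.* Let $\rho=1-c\lambda$ with $c\le\frac12$. Truncate $M_1$ to $|k|\le1/\lambda$, which changes it by $O(\lambda^{3/2})$ on the unit circle. Truncate the geometric tail so that its error is also $O(\lambda^{3/2})$. For small $c$, the remaining coefficients satisfy
$$\sum_kc_k\rho^{-|k|}\le(1-\zeta)e^{2c}+\frac{\vartheta\delta}{\rho-\beta}\le(1-\zeta)e^{2c}+\frac\zeta2\le1.$$
For $|z|=1$ and $r\in[\rho,1]$, we have $|rz-\beta|\ge|z-\beta|/2$. Thus
$$|Z_a(z)|\le2(1+a/\Delta),\qquad|Z_a(rz)-Z_a(z)|\le2c\lambda(1+a/\Delta).$$
For small $c$ and $\delta_0$, truncating $M$ and replacing $Z_a(z)$ by $Z_a(rz)$ together cost at most half of the last expression in (13). Lemma 3 then applies with $\sigma=\vartheta\lambda/16$, provided also $c\le\vartheta/192$. Since $\rho-\beta\ge\lambda/2$, it gives $K=O(\lambda^{-3})$. ∎

*Proof of Proposition 1.* Let $\gamma=\eta\delta$ and $d_t=x_{t+1}-x_t$. Testing the projection in (5) against $x_{t-1}$ gives
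$$\langle d_t-\beta d_{t-1}+\gamma\nabla f(x_t),\ d_t+d_{t-1}\rangle\le0.$$
Define
$$V_t=\gamma f(x_{t+1})+\gamma f(x_t)+\tfrac12\langle d_t,((1+\beta)I-\gamma A)d_t\rangle.$$
Expanding the quadratic $f$ around $x_t$ turns the inequality into
$$V_t\le V_{t-1}-\tfrac\delta2\|x_{t+1}-x_{t-1}\|^2.$$
By compactness $V_t$ is bounded, so $x_{t+1}-x_{t-1}\to0$. Every limit point $(u,v)$ of $(x_t,x_{t+1})$ therefore satisfies
$$v=\Pi_{\mathcal X}(u-\gamma\nabla f(u)+\beta(u-v)),\qquad u=\Pi_{\mathcal X}(v-\gamma\nabla f(v)+\beta(v-u)).$$
Firm nonexpansiveness of the projection yields
$$\|u-v\|^2\le(\gamma\|A\|-1-2\beta)\|u-v\|^2.$$
Since $\gamma\|A\|<2(1+\beta)$, we get $u=v$. Then $u=\Pi_{\mathcal X}(u-\gamma\nabla f(u))$, so $u=x_\star$. ∎
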